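# THE OPTIMAL GROWTH OF CONSTRAINED EQUATION-BASED MERIT FUNCTIONS FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feasible equation-based methods for complementarity problems minimize, over a box, a merit function which grows quadratically and whose stationary points are solutions under mild assumptions. We determine how much growth remains possible if the box is replaced by a closed convex set with nonempty interior. We consider merit functions $\psi(x,F(x))$ where $\psi$ is continuously differentiable, has a locally Lipschitzian square root and does not depend on $F$. We require that constrained stationary points at which $F'$ is positive semidefinite are solutions. Up to constant factors on bounded sets, this class has a largest element, equivalent to the square of a Goldstein-type residual. In terms of the natural residual, the best growth order is exactly 3 for every nonpolyhedral symmetric cone. It is 2 for polyhedra and uniformly smooth sets, and $2+2/\alpha$ for $\ell_\alpha$-cones of dimension at least three with $1<\alpha\le2$. Order 4 is always attainable.

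**Key Words.** Variational inequalities, merit functions, constrained stationary points, error bounds, symmetric cones.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be a closed convex set with nonempty interior, and let $F$ be a continuously differentiable mapping from a neighbourhood of $K$ into $\mathbb R^n$. The *variational inequality* (VI) asks for a vector $x^*$ with

$$x^*\in K,\qquad -F(x^*)\in N_K(x^*),\tag{1}$$

where $N_K$ denotes the normal cone. If $K$ is a box, this is the mixed complementarity problem.

For boxes, Kanzow [13] gave a strictly feasible Newton-type method. It rewrites (1) as a locally Lipschitzian equation $\Phi(x)=0$ and is globalized through the problem

$$\min\ \Psi(x)\quad\text{subject to}\quad x\in K\tag{2}$$

with $\Psi=\frac12\|\Phi\|^2$. Its global analysis uses that stationary points of (2) solve (1) under a $P_0$-type condition [13, Proposition 2.8]. This condition covers all monotone problems without free variables. Its local analysis uses that $\Psi$ grows quadratically around a strongly regular solution [13, Proposition 2.6].

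The final section of [13] suggests that the approach should extend, in theory, to more complicated constraints, and regards the cost of projections as the obstacle. This leads to the question of the present paper: *if the stationary points of (2) have to be solutions, how fast can $\Psi$ grow?*

We answer it for merit functions $\Psi(x)=\psi(x,F(x))$, where $\psi$ is continuously differentiable, does not depend on $F$, and has a locally Lipschitzian square root. We call $\psi$ *exact* if every stationary point of (2) with a positive semidefinite Jacobian $F'$ solves (1). For $x\in K$ and $y\in\mathbb R^n$, put

$$N^\varepsilon(x):=\operatorname{conv}\bigcup_{p\in K,\ \|p-x\|\le\varepsilon}N_K(p),\qquad \rho(x,y):=\inf\{\varepsilon>0\mid \operatorname{dist}(-y,N^\varepsilon(x))\le\varepsilon\}.$$

For a box and small $\varepsilon$, the cone $N^\varepsilon(x)$ is generated by the normals of the bounds which the active set strategy of [13] selects with threshold $\varepsilon$.

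Our main result has two parts. On bounded sets, every exact $\psi$ of the above form is at most a multiple of $\rho^2$ (Theorem 3.2), and some exact $\psi$ is at least a multiple of $\rho^2$ (Theorem 4.3). Comparing $\rho$ with the natural residual $r$, we obtain the smallest $\kappa$ for which an exact $\psi$ can dominate a multiple of $r^\kappa$ on bounded sets:

| set $K$ | best order $\kappa$ |
|---|---|
| polyhedron, or set with a uniform interior ball condition | $2$ |
| nonpolyhedral symmetric cone | $3$ |
| $\ell_\alpha$-cone, $1<\alpha\le 2$, $n\ge3$ | $2+2/\alpha$ |
| arbitrary | at most $4$ |

The second row includes the second-order and semidefinite cones of dimension at least three. There, the loss already occurs for a mapping $F(x)=x+\text{const}$. Order 3 is attained by a closed formula for positive definite Jacobians, and by a small modification of it for positive semidefinite ones.

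Earlier merit functions fall into three groups.

- For orthants and boxes, constrained stationary points were analysed by Facchinei and Kanzow [5], Fischer [9], and Ferris, Kanzow and Munson [8].
- The D-gap function [16, 19] and the conic Fischer-Burmeister merit functions [18, 3] have order 2; see [1] for the latter. Their stationarity theorems concern minimization over the whole space.
- Fukushima's regularized gap function $g$ [10] is minimized over a general set $K$, and its stationary points are solutions if $F'$ is positive definite. It lies between multiples of $r^2$ and $r$, and $\sqrt g$ is in general not Lipschitzian. The function $g^2$ has the form considered here, but only order 4.

We are not aware of earlier work on the best possible growth.

The cone $N^\varepsilon$ is the analogue for normal cones of Goldstein's subdifferential [11]. For polyhedra, such cones are used in direct search methods [14]. The balancing of the two tolerances in $\rho$ is that of the Goldstein modulus of Kong and Lewis [15].

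Section 2 contains definitions and preliminary estimates. The upper bound is proved in Section 3 and the matching construction is given in Section 4. Growth orders are computed in Section 5, and Section 6 contains some final remarks.

Our notation is as follows. We write $P$ for the Euclidean projection onto $K$, $d_K$ for the distance to $K$, $T_K$ for the tangent cone, and $B(x,s)$ for a closed ball. Positive (semi)definite matrices need not be symmetric. For nonnegative functions on $K\times\mathbb R^n$, the relation $f\lesssim g$ means that on each bounded subset $f\le Cg$ holds with some constant $C$. A function on $K\times\mathbb R^n$ is called continuously differentiable if it is locally the restriction of such a function on $\mathbb R^{2n}$.

## 2 Preliminaries

In this section we define the class of merit functions and collect some estimates. The natural residual

$$r(x,y):=\|x-P(x-y)\|$$

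is nonexpansive in each argument, since $P$ and $I-P$ are nonexpansive. It vanishes if and only if $x\in K$ and $-y\in N_K(x)$. For strongly monotone Lipschitzian $F$, the value $r(x,F(x))$ is comparable to the distance from $x$ to the solution [6]. Lower bounds in terms of $r$ are therefore error bounds.

**Definition 2.1** *A* merit function *is a continuously differentiable function $\psi:K\times\mathbb R^n\to[0,\infty)$ with the same zeros as $r$. Given $F$, we put $\Psi(x):=\psi(x,F(x))$. We call $\psi$*

*(i)* equation-based *if $\sqrt\psi$ is locally Lipschitzian;*

*(ii)* exact *if, for every $F$, each $x\in K$ with $-\nabla\Psi(x)\in N_K(x)$ and $F'(x)$ positive semidefinite solves the VI (1).*

Property (i) holds whenever $\psi=\frac12\|\phi\|^2$ with a locally Lipschitzian mapping $\phi$. Since $K$ is convex with nonempty interior, it is equivalent to $\|\nabla\psi\|\lesssim\sqrt\psi$.

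Throughout the paper, we fix $c$ and $\delta\in(0,1]$ with $B(c,4\delta)\subseteq K$. Every $w\in N_K(p)$ satisfies $\langle w,c-p\rangle\le-4\delta\|w\|$, so that

$$\langle w,c-x\rangle\le-\delta\|w\|\qquad\text{whenever } w\in N_K(p),\ \|p-x\|\le3\delta.\tag{3}$$

The next lemma describes the pairs at which $\rho$ is small.

**Lemma 2.2** *Let $x\in K$ and $\rho(x,y)<\varepsilon\le\delta$. Then there are $k\in\{0,\dots,n\}$, points $p^1,\dots,p^k\in K$ and nonzero vectors $w^i\in N_K(p^i)$ with*

$$\|p^i-x\|\le\varepsilon,\qquad\Big\|y+\sum_i w^i\Big\|\le\varepsilon,\qquad\sum_i\|w^i\|\le\frac{\|c-x\|(\|y\|+\delta)}{\delta}.\tag{4}$$

*Moreover, for every $x'\in K$,*

$$r(x,y)\le\varepsilon+\|x-x'\|+\Big(\sum_i\langle w^i,p^i-x'\rangle\Big)^{1/2}.\tag{5}$$

**Proof.** We have $\operatorname{dist}(-y,N^\varepsilon(x))<\varepsilon$. Carathéodory's theorem for cones gives the first two inequalities in (4), and summing (3) gives the third.

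Put $y':=-\sum_iw^i$ and $p:=P(x'-y')$. The projection inequality $\langle x'-y'-p,x'-p\rangle\le0$ yields

$$r(x',y')^2\le\langle y',x'-p\rangle=\sum_i\langle w^i,p-x'\rangle\le\sum_i\langle w^i,p^i-x'\rangle.\tag{6}$$

Now (5) follows from the nonexpansiveness of $r$. □

**Proposition 2.3** *On $K\times\mathbb R^n$ we have $\rho\le r$ and $r^2\lesssim\rho$. In particular, $\rho$ and $r$ have the same zeros.*

**Proof.** Let $p:=P(x-y)$ and $w:=x-y-p\in N_K(p)$. Then $\|p-x\|=\|y+w\|=r(x,y)$, so $\rho\le r$.

If $\rho(x,y)<\delta$, the second estimate follows from (4) and (5) with $x'=x$ and $\varepsilon\downarrow\rho(x,y)$. If $\rho(x,y)\ge\delta$, it holds because $r$ is bounded on bounded sets. □

We close this section with a sufficient condition for exactness. Part (b) uses a Tikhonov-type regularization whose parameter is tied to the value of the merit function. Such a coupling is familiar from regularized Newton methods, see, e.g., [17].

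**Lemma 2.4** *Let $\psi_0$ be an equation-based merit function such that, at all points of $K\times\mathbb R^n$ with $\psi_0>0$,*

$$0<\|\nabla_y\psi_0\|\le2\sqrt{\psi_0},\qquad-\nabla_y\psi_0\in T_K(x),\qquad\langle\nabla_x\psi_0,\nabla_y\psi_0\rangle\ge0.\tag{7}$$

*Then the following statements hold:*

*(a) For the merit function $\psi_0$, every stationary point of (2) at which $F'$ is positive definite solves the VI (1).*

*(b) There is an exact equation-based merit function $\psi$ with $\frac45\sqrt{\psi_0}\le\sqrt\psi\le\frac43\sqrt{\psi_0}$.*

**Proof.** (a) Suppose that $x$ is not a solution, and let $(a,b):=\nabla\psi_0(x,F(x))$. The derivative of $\Psi$ in the tangent direction $-b$ is $-\langle a,b\rangle-\langle b,F'(x)b\rangle<0$. Hence $x$ is not stationary.

(b) Put
$$\eta(t):=\frac{t}{2(1+t)},\qquad \vartheta(x):=\frac{x}{\sqrt{1+\|x\|^2}}.$$
Then $\|\vartheta\|<1$ and $\vartheta'$ is symmetric positive definite. For fixed $(x,y)\in K\times\mathbb R^n$, consider

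$$h(t):=t-\psi_0\big(x,y+\eta(t)\vartheta(x)\big),\qquad t>-1.$$

All zeros of $h$ are nonnegative, $h(0)\le0$, and $h(t)\to\infty$ as $t\to\infty$. At every zero $t$, the bound on $\nabla_y\psi_0$ gives $h'(t)\ge1-\sqrt t/(1+t)^2\ge\frac12$. Hence $h$ has exactly one zero, which we call $\psi(x,y)$.

By the implicit function theorem, $\psi$ is continuously differentiable with

$$\nabla_x\psi=\frac{a+\eta(\psi)\vartheta'(x)b}{h'(\psi)},\qquad\nabla_y\psi=\frac b{h'(\psi)},$$

where $(a,b):=\nabla\psi_0(x,y+\eta(\psi)\vartheta(x))$. In particular, $\|\nabla\psi\|\lesssim\sqrt\psi$. Since $\sqrt{\psi_0(x,\cdot)}$ is nonexpansive by (7), we also have

$$\big|\sqrt\psi-\sqrt{\psi_0}\big|\le\eta(\psi)\le\tfrac14\sqrt\psi .$$

This gives the two bounds, so $\psi$ is an equation-based merit function.

Finally, let $y=F(x)$, $\psi(x,y)>0$ and $F'(x)$ be positive semidefinite. Then $0\neq-b\in T_K(x)$ and

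$$h'(\psi)\langle\nabla\Psi(x),b\rangle=\langle a,b\rangle+\eta(\psi)\langle b,\vartheta'(x)b\rangle+\langle b,F'(x)b\rangle>0,$$

so $x$ is not stationary. □

## 3 The Upper Bound

In this section we show that an exact equation-based merit function cannot grow faster than $\rho^2$. We need only the following consequence of exactness.

**(H)** *For every continuously differentiable and strongly monotone $F:\mathbb R^n\to\mathbb R^n$, each strict local minimizer of (2) solves the VI (1).*

Our first result says that (H) forces monotonicity along normal directions.

**Lemma 3.1** *Let $\psi$ be a merit function satisfying (H). Then $\psi(x,y-w)\le\psi(x,y)$ for all $x\in K$, $y\in\mathbb R^n$ and $w\in N_K(x)$.*

**Proof.** Assume the contrary. By the mean value theorem, there are $x\in K$, $y\in\mathbb R^n$ and $w\in N_K(x)$ such that $(a,b):=\nabla\psi(x,y)$ satisfies $\langle b,w\rangle<0$. Since $b\ne0$, we have $\psi(x,y)>0$.

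Choose $t>0$ so large that $z:=-tw-a$ satisfies $\langle z,b\rangle>0$. The matrix

$$M:=\frac{zz^T}{\langle z,b\rangle}+I-\frac{bb^T}{\|b\|^2}$$

is symmetric positive definite, and $a+Mb=-tw$. Using a local extension of $\psi$, consider the equation

$$\psi\big(\xi,\,y+M(\xi-x)+\beta b\big)=\psi(x,y)-t\langle w,\xi-x\rangle+\|\xi-x\|^2.\tag{8}$$

It holds at $(\xi,\beta)=(x,0)$. At this point, both sides have the same gradient in $\xi$, and the derivative of the left-hand side in $\beta$ is $\|b\|^2>0$. Hence (8) has a continuously differentiable local solution $\beta(\xi)$ with $\beta(x)=0$ and $\nabla\beta(x)=0$.

Let $\chi$ be a smooth function with compact support which equals one near the origin. The gradient of $\chi((\xi-x)/\tau)\beta(\xi)$ tends to zero uniformly as $\tau\downarrow0$. For small $\tau$, the mapping

$$F(\xi):=y+M(\xi-x)+\chi\big((\xi-x)/\tau\big)\beta(\xi)\,b$$

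is therefore continuously differentiable and strongly monotone on $\mathbb R^n$. By (8), $\Psi(\xi)\ge\Psi(x)+\|\xi-x\|^2$ for all $\xi\in K$ near $x$. Since $\Psi(x)>0$, this contradicts (H). □

Applying this lemma successively at nearby boundary points gives the upper bound.

**Theorem 3.2** *Every equation-based merit function $\psi$ satisfying (H), and in particular every exact one, satisfies $\psi\lesssim\rho^2$.*

**Proof.** Let $(x,y)$ range over a bounded subset of $K\times\mathbb R^n$. As $\psi$ is bounded there, we may assume that $\rho(x,y)<\varepsilon\le\delta$. Take $p^i,w^i$ from Lemma 2.2, and put $p^0:=x$, $y^0:=0$ and $y^i:=y^{i-1}-w^i$.

By (4), all these vectors stay in a fixed bounded set, on which $\sqrt\psi$ has a Lipschitz constant $L$. Lemma 3.1 gives

$$\sqrt{\psi(p^i,y^i)}\le\sqrt{\psi(p^i,y^{i-1})}\le\sqrt{\psi(p^{i-1},y^{i-1})}+2L\varepsilon,\qquad i=1,\dots,k.$$

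Since $\psi(p^0,y^0)=0$, it follows that

$$\sqrt{\psi(x,y)}\le\sqrt{\psi(p^k,y^k)}+2L\varepsilon\le2(n+1)L\varepsilon .$$

Now let $\varepsilon\downarrow\rho(x,y)$. □

## 4 A Merit Function Attaining the Bound

We now construct an exact merit function which is equivalent to $\rho^2$. The cone $N^\varepsilon(x)$ may depend discontinuously on $x$, and averaging a merit function need not preserve the last inequality in (7). We therefore average a penalty on the direction of descent instead. The required sign will come from the convexity of $d_K$.

Recall that $\partial d_K(q)=N_K(q)\cap B(0,1)$ for $q\in K$. For $q\notin K$, the set $\partial d_K(q)$ consists of one unit vector from $N_K(P(q))$. For a closed ball $B$ and $v\in\mathbb R^n$, define

$$m(B;v):=\max\Big\{0,\ \sup_{q\in B}d_K'(q;v)\Big\}=\sup\Big(\{0\}\cup\{\langle w,v\rangle\mid q\in B,\ w\in\partial d_K(q),\ \|w\|=1\}\Big).\tag{9}$$

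This function is sublinear and nonexpansive in $v$, and it increases with $B$. It is upper semicontinuous in the centre and the radius of $B$, because $d_K'(\cdot\,;v)$ is upper semicontinuous. For $x\in K$, the nonexpansiveness of $P$ shows that

$$m(B(x,s);v)=0\iff v\in N^s(x)^\circ,\tag{10}$$

where $^\circ$ denotes the polar cone.

Let $\omega$ be a smooth probability density on $\mathbb R^n\times\mathbb R$ with support in $B(0,1)\times[2,3]$. For $(u,t)$ in this set, $s>0$ and $j=1,2,\dots$, put

$$B_j(x,s;u,t):=B\big(x+4^{-j}su,\ s+4^{-j}st\big),$$

$$\pi_j(x,s,v):=\int m\big(B_j(x,s;u,t);v\big)\,\omega(u,t)\,du\,dt.$$

These balls decrease to $B(x,s)$ as $j\to\infty$. More precisely,

$$B\big(x,(1+4^{-j})s\big)\subseteq B_j(x,s;u,t)\subseteq B\big(x,(1+4^{1-j})s\big)\subseteq B(x,2s).\tag{11}$$

**Lemma 4.1** *The function $\pi_j$ is nonnegative and sublinear in $v$. Its derivatives in $x$ and $s$ exist, are continuous in $(x,s,v)$, and satisfy*

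$$\|\nabla_x\pi_j\|\le\partial_s\pi_j,\qquad\langle\nabla_x\pi_j,v\rangle\ge0.$$

**Proof.** The first statement is inherited from $m$. Take the centre and the radius of $B_j$ as new variables of integration. Then $(x,s)$ occurs only in a smooth, compactly supported kernel. Since $m$ is measurable, bounded by $\|v\|$ and nonexpansive in $v$, the derivatives exist and are jointly continuous.

Let $\|x'-x\|\le\tau$. When $(x,s)$ is replaced by $(x',s+\tau)$, the centre of $B_j$ moves by at most $(1+4^{-j})\tau$, and the radius grows by at least this amount. Hence $\pi_j(x',s+\tau,v)\ge\pi_j(x,s,v)$, which gives the first inequality.

Since $d_K$ is convex, $d_K'(q+\tau v;v)$ is nondecreasing in $\tau$ for every $q$. The same then holds for $m(B+\tau v;v)$ and for $\pi_j(x+\tau v,s,v)$. This gives the second inequality. □

Let $\mathcal O:=\{x\mid d_K(x)<\delta\}$. On $\mathcal O\times\mathbb R^n\times(0,\delta)$, we define

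$$Q(x,y,s):=\sup_{v\in\mathbb R^n}\Big\{-\langle y,v\rangle-\tfrac12\|v\|^2-\sum_{j=1}^\infty\pi_j(x,s,v)\Big\}.\tag{12}$$

The infinite sum acts as a constraint on $v$. The next result shows that, locally, only finitely many of its terms matter.

**Lemma 4.2** *Let $J>2\|y\|\,\|c-x\|/\delta$ be an integer and $\pi:=\pi_1+\dots+\pi_J$. Let $v$ be the unique maximizer in (12) with the infinite sum replaced by $\pi$. Then $m(B(x,s);v)=0$ and $Q(x,y,s)=\frac12\|v\|^2$. Moreover, $Q$ is continuously differentiable with*

$$\nabla_xQ=-\nabla_x\pi(x,s,v),\qquad\nabla_yQ=-v,\qquad\partial_sQ=-\partial_s\pi(x,s,v).$$

**Proof.** The truncated objective is continuous and strongly concave, so $v$ is well-defined. Maximizing along the ray through $v$ shows that the optimal value is $\frac12\|v\|^2$. This value is at most $\frac12\|y\|^2$, so $\|v\|\le\|y\|$.

We claim that $m_0:=m(B(x,(1+4^{-J})s);v)$ is zero. Assume that $m_0>0$. By (11), every ball $B$ occurring in $\pi_1,\dots,\pi_J$ satisfies $m(B;v)\ge m_0$. For $q\in B$, we have
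$$\|P(q)-x\|\le2s+d_K(x)<3\delta.$$
Thus (3) and (9) imply

$$m\big(B;v+\tau(c-x)\big)\le m(B;v)-\tau\delta\qquad\text{for }0\le\tau\le m_0/\delta .$$

Replacing $v$ by $v+\tau(c-x)$ therefore increases the truncated objective by at least

$$\tau\big(J\delta-\langle y+v,c-x\rangle\big)-\tfrac12\tau^2\|c-x\|^2 .$$

By the choice of $J$, this is positive for small $\tau>0$, a contradiction.

Hence $m_0=0$. It follows that $m(B(x,s);v)=0$ and, by (11), that $\pi_j(x,s,v)=0$ for all $j>J$. Since all $\pi_j$ are nonnegative, $Q$ equals the truncated optimal value.

The same $J$ works in a neighbourhood of $(x,y,s)$, and the maximizers are unique and bounded there. The remaining statements follow from Lemma 4.1 and Danskin's theorem [2, Theorem 4.13]. □

We are now able to prove the converse of Theorem 3.2.

**Theorem 4.3** *There is an exact equation-based merit function $\psi$ such that*

$$\tfrac25\min\{\rho,\delta\}\le\sqrt\psi\le\tfrac43\rho\qquad\text{on }K\times\mathbb R^n.$$

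*In particular, $\rho^2\lesssim\psi$.*

**Proof.** Put $\varphi(s):=\delta s/(\delta-s)$, so that $\varphi(s)\ge s$ and $\varphi'(s)\ge1$ on $(0,\delta)$. Let

$$G(x,y,s):=\tfrac12\varphi(s)^2-Q(x,y,s).$$

By Lemmas 4.1 and 4.2, $D:=\partial_sG=\varphi\varphi'+\partial_s\pi>0$. Moreover, $G\to\infty$ as $s\uparrow\delta$. Define

$$\sigma(x,y):=\inf\{s\in(0,\delta)\mid G(x,y,s)>0\}\qquad\text{on }\mathcal O\times\mathbb R^n .$$

We first show that $\sigma^2$ is continuously differentiable and satisfies (7). For $s\in(0,\delta)$, the numbers $s-\sigma(x,y)$ and $G(x,y,s)$ have the same sign. Hence $\sigma$ is continuous.

Where $\sigma>0$, we have $G(x,y,\sigma)=0$, so the vector $v$ from Lemma 4.2 with $s=\sigma$ satisfies $\|v\|=\varphi(\sigma)>0$. The implicit function theorem shows that $\sigma$ is continuously differentiable there, with

$$\nabla_x\sigma=-\nabla_x\pi/D,\qquad\nabla_y\sigma=-v/D .$$

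By Lemma 4.1, both vectors have norm at most one, and their inner product is nonnegative. If $x\in K$, then $v\in N^\sigma(x)^\circ\subseteq T_K(x)$ by Lemma 4.2 and (10).

The continuous function $\sigma\ge0$ has a bounded gradient wherever it is positive, so it is Lipschitzian on the convex set $\mathcal O\times\mathbb R^n$. Therefore $\psi_0:=\sigma^2$ is continuously differentiable, with vanishing gradient at its zeros. The formulas above give (7).

It remains to compare $\sigma$ with $\rho$ for $x\in K$. By (10) and (11), the sum in (12) is infinite for $v\notin N^s(x)^\circ$ and zero for $v\in N^{2s}(x)^\circ$. For a convex cone $N$, the maximum of $-\langle y,v\rangle-\frac12\|v\|^2$ over $N^\circ$ equals $\frac12\operatorname{dist}(-y,N)^2$. Consequently,

$$\operatorname{dist}(-y,N^{2s}(x))\le\sqrt{2Q(x,y,s)}\le\operatorname{dist}(-y,N^s(x)).$$

If $\rho<s<\delta$, the right inequality gives $\sqrt{2Q}\le s\le\varphi(s)$, and hence $\sigma\le s$. If $\sigma<s\le\delta/2$, the left inequality gives $\operatorname{dist}(-y,N^{2s}(x))\le\varphi(s)\le2s$, and hence $\rho\le2s$. Since $\sigma<\delta$, we conclude that

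$$\tfrac12\min\{\rho,\delta\}\le\sigma\le\rho .$$

By Proposition 2.3, $\psi_0$ has the same zeros on $K\times\mathbb R^n$ as $r$. Lemma 2.4 (b) now provides $\psi$. The last statement holds because $\rho\le r$ is bounded on bounded sets. □

## 5 Growth Orders

Theorems 3.2 and 4.3 reduce our question to one about the geometry of $K$.

**Corollary 5.1** *Let $\kappa>0$. An exact equation-based merit function with $r^\kappa\lesssim\psi$ exists if and only if $r^\kappa\lesssim\rho^2$.*

If there is a smallest such $\kappa$, we call it the *growth order* of $K$. By Proposition 2.3, $\kappa=4$ is always admissible, whereas no $\kappa<2$ is.

We begin with symmetric cones, for which the construction of Section 4 can be replaced by a closed formula. Let $K$ be the cone of squares of a Euclidean Jordan algebra of rank $\ell$, with inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. Besides the spectral decomposition and the self-duality of $K$, we use the following facts from [7, Chapters III and IV]:

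- The operator $L_q:x\mapsto q\circ x$ is self-adjoint, and it is positive semidefinite for $q\in K$.
- Orthogonal elements $p,q\in K$ satisfy $p\circ q=0$.
- If $K$ is not polyhedral, the algebra contains an isometric copy of the algebra of real symmetric $2\times2$ matrices.

In the last case, we write $e_1,e_2$ for the copies of $\operatorname{diag}(1,0)$ and $\operatorname{diag}(0,1)$.

**Theorem 5.2** *Let $K$ be a symmetric cone. Then the following statements hold:*

*(a) The function*
$$\psi_0(x,y):=\tfrac12\|y\|^2-\tfrac12\|P(y-x^2)\|^2$$
*satisfies the assumptions of Lemma 2.4, and*
$$r\le(2\psi_0)^{1/2}+(1+\sqrt\ell)\,\psi_0^{1/3}\qquad\text{on }K\times\mathbb R^n.$$

*(b) Let $K$ be nonpolyhedral and $F(x):=x+e_2$, so that $x^*=0$ is the unique solution of the VI (1). Then every equation-based merit function with property (H) satisfies*
$$\Psi(\lambda e_1)=O(\lambda^3)\qquad\text{as }\lambda\downarrow0.$$

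*(c) Every nonpolyhedral symmetric cone has growth order 3.*

**Proof.** (a) Let $x\in K$, $q:=P(y-x^2)$ and $p:=P(x^2-y)$. Moreau's decomposition gives $b:=y-q=x^2-p$ and $\langle p,q\rangle=0$. Hence

$$\psi_0=\langle x^2,q\rangle+\tfrac12\|b\|^2,\qquad\nabla_x\psi_0=2\,x\circ q,\qquad\nabla_y\psi_0=b.$$

Both terms of $\psi_0$ are nonnegative. Thus $\|b\|^2\le2\psi_0$ and

$$\|x\circ q\|^2\le\|L_q\|\langle x,L_qx\rangle=\|L_q\|\langle x^2,q\rangle\lesssim\psi_0 ,$$

so $\sqrt{\psi_0}$ is locally Lipschitzian.

If $b=0$, then $y=q$ and $\psi_0=0$. Since $x-tx^2\in K$ for small $t>0$, we have $-b=p-x^2\in T_K(x)$. Furthermore,

$$\langle x\circ q,b\rangle=\langle q,x^3\rangle-\langle x,q\circ p\rangle=\langle q,x^3\rangle\ge0 .$$

This proves (7).

For $\tau>0$, let $x'$ arise from $x$ by setting all eigenvalues below $\tau$ to zero. Then $\|x-x'\|\le\sqrt\ell\,\tau$ and $x^2/\tau-x'\in K$. Since $-q\in N_K(0)$, the argument in (6) gives $r(x',q)^2\le\langle x',q\rangle\le\psi_0/\tau$. Therefore

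$$r(x,y)\le\|b\|+\|x-x'\|+r(x',q)\le(2\psi_0)^{1/2}+\sqrt\ell\,\tau+(\psi_0/\tau)^{1/2}.$$

The asserted bound follows with $\tau=\psi_0^{1/3}$, or with $\tau\downarrow0$ if $\psi_0=0$. In particular, $\psi_0=0$ implies $r=0$. Conversely, if $r(x,y)=0$, then $y\in K$ and $\langle x^2,y\rangle=0$, so that $q=y$ and $\psi_0=0$.

(b) For $\theta\in(0,1)$, put $\lambda:=\theta^2$ and

$$p^\pm:=\lambda\begin{pmatrix}1&\pm\theta\\ \pm\theta&\theta^2\end{pmatrix},\qquad z^\pm:=\frac12\begin{pmatrix}\theta^2&\mp\theta\\ \mp\theta&1\end{pmatrix}.$$

These elements belong to $K$, and $\langle p^\pm,z^\pm\rangle=0$. Thus $-z^\pm\in N_K(p^\pm)$. Moreover,

$$\|p^\pm-\lambda e_1\|\le2\theta^3,\qquad z^++z^-=\lambda e_1+e_2=F(\lambda e_1).$$

Hence $\rho(\lambda e_1,F(\lambda e_1))\le2\lambda^{3/2}$, and Theorem 3.2 applies.

(c) Order 3 is admissible by (a) and Lemma 2.4 (b). No smaller order is admissible by (b), since $r(\lambda e_1,F(\lambda e_1))=\lambda$. □

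**Remark 5.3** *The solution in (b) is strongly regular, since $F'=I$. If $\Psi=\frac12\|\Phi\|^2$ with $\Phi$ Lipschitzian near the origin, then $\Phi(\lambda e_1)=o(\lambda)$. The mean value theorem and the upper semicontinuity of the generalized Jacobian [4, Section 2.6] then give $H\in\partial\Phi(0)$ with $He_1=0$. Thus the analogues of Propositions 2.5 and 2.6 of [13] fail for every such reformulation with property (H).*

**Remark 5.4** *On nonpolyhedral symmetric cones, nothing is gained by dropping the Lipschitz condition. Suppose that a merit function with property (H) satisfies $r^\kappa\lesssim\psi\lesssim r^\mu$ with $\kappa,\mu>0$. Lemma 3.1 gives $\psi(p^-,z^++z^-)\le\psi(p^-,z^+)$. Since $r(p^-,z^++z^-)\ge\theta^2-2\theta^3$ and $r(p^-,z^+)\le4\theta^3$, it follows that $\kappa/\mu\ge3/2$. The function $\psi_0$ attains this ratio, whereas the regularized gap function has ratio 2.*

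Our last result treats the other sets listed in Section 1. Part (b) shows that curvature alone causes no loss. Part (c) shows that the universal order 4 cannot be lowered.

**Theorem 5.5** *The following statements hold:*

*(a) A polyhedron with nonempty interior has growth order 2.*

*(b) If there is $R>0$ such that every boundary point of $K$ lies on a ball of radius $R$ contained in $K$, then $K$ has growth order 2.*

*(c) For $n\ge3$ and $1<\alpha\le2$, the cone $K=\{(\xi,u)\in\mathbb R\times\mathbb R^{n-1}\mid\|u\|_\alpha\le\xi\}$ has growth order $2+2/\alpha$.*

**Proof.** We use Corollary 5.1. Let $(x,y)$ range over a bounded subset of $K\times\mathbb R^n$. As before, we may assume that $\rho(x,y)<\varepsilon\le\delta$, and we take $p^i,w^i$ from Lemma 2.2. If $k=0$, then $r(x,y)\le\varepsilon$. So let $k\ge1$, and note that all $p^i$ are boundary points.

(a) Write $K=\{x\mid\langle a_j,x\rangle\le b_j\text{ for all }j\}$, and let $\mathcal A$ be the set of indices active at some $p^i$. Then $w:=\sum_iw^i$ is a nonnegative combination of the $a_j$ with $j\in\mathcal A$. Hence $\langle w,\cdot\rangle$ has a maximizer $\hat x$ on $K$, and every point of

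$$\{x'\in K\mid\langle a_j,x'\rangle\ge\langle a_j,\hat x\rangle\text{ for all }j\in\mathcal A\}$$

is a maximizer as well. The point $x$ violates these inequalities by at most $\|a_j\|\varepsilon$. Hoffman's bound [12], whose constant is independent of the right-hand side, gives a maximizer $x'$ with $\|x-x'\|=O(\varepsilon)$. Since $r(x',-w)=0$, we obtain $r(x,y)=O(\varepsilon)$.

(b) The interior ball at $p^i$ has centre $p^i-Rw^i/\|w^i\|$, and $p^1$ does not lie in its interior. This means that

$$\langle w^i,p^i-p^1\rangle\le\frac{\|w^i\|\,\|p^i-p^1\|^2}{2R}.$$

Now (4) and (5) with $x'=p^1$ give $r(x,y)=O(\varepsilon)$.

(c) Put $\gamma:=\alpha/(\alpha+1)$. We first show that $r(x,y)=O(\varepsilon^\gamma)$. If $\|x\|\le2\varepsilon^\gamma$, this follows from (5) with $x'=0$, since $\langle w^i,p^i\rangle=0$.

Otherwise, $\|p^i\|\ge\varepsilon^\gamma$ for all $i$. With $f:=\|\cdot\|_\alpha$, we can then write
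$$p^i=(f(u^i),u^i),\qquad w^i=\mu_i(-1,\nabla f(u^i)),\qquad 0<\mu_i\le\|w^i\|.$$
The gradient of $f$ is homogeneous of degree zero and Hölder continuous with exponent $\alpha-1$ on the unit sphere. Hence
$$\|\nabla f(u')-\nabla f(u)\|\le C\big(\|u'-u\|/\|u\|\big)^{\alpha-1}\qquad\text{for all }u,u'\ne0.$$
Integration yields

$$\langle w^i,p^i-p^1\rangle=\mu_i\big(f(u^1)-f(u^i)-\langle\nabla f(u^i),u^1-u^i\rangle\big)=O\big(\varepsilon^{\alpha-\gamma(\alpha-1)}\big)=O(\varepsilon^{2\gamma}).$$

Using (5) with $x'=p^1$, we again obtain $r(x,y)=O(\varepsilon^\gamma)$. Therefore $r^{2+2/\alpha}\lesssim\rho^2$.

To see that no smaller order is admissible, we use the first three coordinates and set the others to zero. For $\theta\in(0,1)$, put

$$\zeta:=(1-\theta^\alpha)^{1/\alpha},\qquad\lambda:=\tfrac12(1-\zeta^{\alpha-1}),$$

$$p^\pm:=\lambda(1,\pm\theta,\zeta),\qquad z^\pm:=(1,\mp\theta^{\alpha-1},-\zeta^{\alpha-1}).$$

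Then $p^\pm\in K$, and $-z^\pm\in N_K(p^\pm)$ by Hölder's inequality. Let
$$x:=\lambda(1,0,1),\qquad y:=\tfrac12(z^++z^-)=(1,0,2\lambda-1).$$
Since $\|p^\pm-x\|\le2\lambda\theta$, we have $\rho(x,y)\le2\lambda\theta$. On the other hand, $y-x=(1-\lambda)(1,0,-1)$ belongs to the dual cone. Thus $P(x-y)=0$ and $r(x,y)=\sqrt2\,\lambda$.

As $\theta\downarrow0$, the quotient $\lambda/\theta^\alpha$ tends to $(\alpha-1)/(2\alpha)>0$. Hence $r\to0$ and $\rho^2=O(r^{2+2/\alpha})$ along these points. □

## 6 Concluding Remarks

For a closed convex set with nonempty interior, we determined the largest exact equation-based merit function, up to constant factors on bounded sets. Quadratic growth, as used in [13], is compatible with exactness precisely when $r\lesssim\rho$. On nonpolyhedral symmetric cones, the best possible growth is cubic.

The function of Section 4 serves as an existence proof and is not meant for computation. The function of Theorem 5.2, however, costs only one Jordan square and one projection.

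Our upper bound concerns functions of $x$ and $F(x)$ alone, so it does not cover reformulations with additional variables or with parameters adapted to $F$. Nor does it exclude fast feasible methods which use one function for the line search and another for accepting Newton steps. We have not analysed such a method here.
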